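# Critical Growth Exponent of the Self-Adaptive Bregman–Tseng Algorithm for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-adaptive Bregman–Tseng algorithm of Inkrong, Cholamjiak, Wattanawitoon and Witthayarat was designed for globally Lipschitz operators. We determine how fast an operator $A$ that is only Lipschitz on bounded sets may grow, in terms of the Bregman function $f$. Let $f$ be a strongly convex function of growth order $q\in(2,\infty]$ on a reflexive Banach space, with $\nabla f$ uniformly continuous on bounded sets. We find an explicit critical exponent $\beta_q\in(1,3]$. Under the usual parameter conditions, the algorithm converges strongly for every solvable monotone problem with $\|Ax\|=O(\|\nabla f(x)\|^\beta)$ and $\beta<\beta_q$. For every such $f$ and every $\beta>\beta_q$, it can diverge. For a quartic $f$ the critical degree of $A$ is $4+\sqrt{13}$, whereas relative Lipschitz continuity stops at degree $3$. For $q=\infty$ the critical growth is the cube of $\|\nabla f\|$.

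**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** variational inequality; Bregman method; self-adaptive step size; critical exponent; Banach spaces

## 1. Introduction

In what follows, $E\neq\{0\}$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. For a Gâteaux differentiable convex function $f:E\to\mathbb R$ we write
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Given $A:E\to E^*$, the *variational inequality* asks for $p\in C$ with
$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$
Its solutions form the set $VI(C,A)$.

In 1976, Korpelevich [1] solved (1.1) for monotone $L$-Lipschitz operators in Euclidean space, using two projections per iteration. In 2000, Tseng [2] replaced the second projection by an explicit correction:
$$y_n=\Pi_C(x_n-\gamma Ax_n),\qquad x_{n+1}=y_n-\gamma(Ay_n-Ax_n),\qquad 0<\gamma<1/L .$$
In 2018, Yang, Liu and Liu [3] gave a step size rule for the subgradient extragradient method [4] that needs neither $L$ nor a line search. In 2024, Inkrong et al. [5] combined these ideas with a strongly convex function $f$ and an anchor $u$:
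$$\begin{cases}y_n=\Pi_C^f\big(\nabla f^{-1}(\nabla f(x_n)-\gamma_nAx_n)\big),\\ z_n=\nabla f^{-1}\big(\nabla f(y_n)-\gamma_n(Ay_n-Ax_n)\big),\\ x_{n+1}=\nabla f^{-1}\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)\big).\end{cases}\tag{1.2}$$
Here
$$\gamma_{n+1}=\min\left\{\gamma_n,\ \mu\,\frac{\|x_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle Ax_n-Ay_n,z_n-y_n\rangle}\right\}\tag{1.3}$$
if the denominator is positive, and $\gamma_{n+1}=\gamma_n$ otherwise.

In [5] the operator is globally Lipschitz, whatever $f$ is. This keeps the steps away from zero, which in turn keeps the iterates bounded. If $A$ is only Lipschitz on bounded sets, that argument becomes circular.

The established way to profit from $f$ is to match it to the operator. This leads to relative smoothness [6, 7], to the Bregman continuity used for adaptive mirror-prox in [8], and to the relative Lipschitz condition of Cohen, Sidford and Tian [9]:
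$$\langle Ax-Ay,z-y\rangle\le\lambda\big(D_f(y,x)+D_f(z,y)\big),\quad\forall x,y,z\in E. \tag{1.4}$$
On the scale of exponents, (1.4) lets $A$ grow no faster than $\nabla f$ (Remark 2.5).

One can also change the method. In finite dimensions, locally Lipschitz monotone operators are handled with no growth condition by Malitsky [10] and by Ou, Themelis and Latafat [11]. For the extragradient method, Shen and Kılınç-Karzan [12] assume global Lipschitz continuity in their version without line search, and use backtracking in the locally Lipschitz case.

In this paper, we leave (1.2)–(1.3) unchanged and ask: *how fast may $A$ grow, compared with $\nabla f$, before the algorithm fails?* For $f$ of order $q$ (Definition 2.2), put
$$\delta_q=\frac{q-2}{q-1},\qquad\delta_\infty=1,\qquad \beta_q=1+\frac{\delta_q+\sqrt{\delta_q^2+8\delta_q}}2 . \tag{1.5}$$
Let $q>2$, and let (1.1) be solvable. Suppose that $A$ is Lipschitz on bounded sets and is either monotone, or pseudomonotone and weakly sequentially continuous. We prove strong convergence when $\|Ax\|=O(\|\nabla f(x)\|^\beta)$ for some $\beta<\beta_q$ (Theorem 3.1). For every $f$ of order $q$, no larger exponent can replace $\beta_q$ (Theorem 3.3). In a Hilbert space, for instance:

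| $f(x)$ | Limit imposed by (1.4) | Critical growth for (1.2)–(1.3) |
|---|---|---|
| $\frac12\Vert x\Vert^2+\frac13\Vert x\Vert^3$ | degree $2$ | degree $(5+\sqrt{17})/2\approx4.56$ |
| $\frac12\Vert x\Vert^2+\frac14\Vert x\Vert^4$ | degree $3$ | degree $4+\sqrt{13}\approx7.61$ |
| $\cosh\Vert x\Vert$ | $e^{(1+o(1))\Vert x\Vert}$ | $e^{3\Vert x\Vert}$ |

The gain comes from a mismatch in the algorithm. The numerator of (1.3) consists of squared norms, while the denominator is $2/\gamma_n$ times the symmetrized Bregman distance between $y_n$ and $z_n$. A long outward jump therefore divides the step size by a power of $\|\nabla f(z_n)\|$. With the Bregman numerator suggested by (1.4), divergence occurs for every $\beta>1$ (Theorem 3.5). To our knowledge, this effect has not been observed before.

## 2. Preliminaries

This section fixes the class of functions $f$ and collects the estimates needed later. We put $1/\infty=0$.

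**Definition 2.1.** A *kernel* is a Gâteaux differentiable function $f:E\to\mathbb R$ such that $\nabla f$ is uniformly continuous on bounded sets and, for some $\sigma>0$,
$$D_f(y,x)\ge\tfrac\sigma2\|y-x\|^2,\quad\forall x,y\in E. \tag{2.1}$$

Unlike [5], we do not require $\nabla f$ to be weakly continuous. We use the following standard facts. Both $f$ and $\nabla f$ are bounded on bounded sets. The map $\nabla f:E\to E^*$ is a bijection with $\frac1\sigma$-Lipschitz inverse. The three point identity reads
$$D_f(w,x)=D_f(w,y)+D_f(y,x)-\langle\nabla f(x)-\nabla f(y),w-y\rangle . \tag{2.2}$$
The Bregman projection $y=\Pi^f_C(x)$ is the unique point of $C$ with
$$\langle\nabla f(x)-\nabla f(y),w-y\rangle\le0,\quad\forall w\in C. \tag{2.3}$$

**Definition 2.2.** A kernel has *order* $q\in[2,\infty]$ if, as $\|x\|\to\infty$,
$$\frac{\log\|x\|}{\log f(x)}\to\frac1q,\qquad\frac{\log\|\nabla f(x)\|}{\log f(x)}\to1-\frac1q . \tag{2.4}$$

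For finite $q$ the second limit follows from the first, because
$$f(x)-f(0)\le\|x\|\,\|\nabla f(x)\|\le\sup_{\|w\|\le2\|x\|}f(w)-f(x).$$
On a 2-uniformly convex and uniformly smooth space, $\frac12\|x\|^2+\frac1q\|x\|^q$ is a kernel of order $q$, while $\cosh\|x\|$ and $e^{\|x\|^2}$ are kernels of order $\infty$.

**Definition 2.3.** The *growth exponent* of $A$ relative to $f$ is
$$\beta_f(A)=\limsup_{\|x\|\to\infty}\frac{\log(1+\|Ax\|)}{\log\|\nabla f(x)\|}.$$

**Lemma 2.4.** *Let $f$ be a kernel of order $q$ and let $p\in E$. Put $V(x)=1+D_f(p,x)$ and $\omega(\rho)=\sup\{D_f(w,p):\|w-p\|\le\rho\}$. Then*
$$\rho\,\|\nabla f(x)-\nabla f(p)\|\le D_f(p,x)+\omega(\rho),\quad\forall x\in E,\ \rho>0. \tag{2.5}$$
*Moreover, for all $\varepsilon>0$ and $r>1/q$ there is $K$ such that, for all $x,y\in E$,*
$$\|\nabla f(x)\|\le K\,V(x)^{1-1/q+\varepsilon}, \tag{2.6}$$
$$\|y-p\|\le K\big(V(x)+D_f(y,x)\big)^r . \tag{2.7}$$
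*In particular, $\|x-p\|\le KV(x)^r$.*

*Proof.* Put $h=D_f(\cdot,p)$. By (2.2) and $D_f(w,x)\ge0$,
$$\langle\nabla f(x)-\nabla f(p),w-p\rangle\le D_f(p,x)+h(w),$$
which gives (2.5). To obtain (2.6), take $\rho=1$ if $q=\infty$. If $q<\infty$, take $\rho=V(x)^{1/q_1}$ with $q_1>q$ close to $q$, and use $\omega(\rho)=O(\rho^{q_1})$.

For (2.7), let $0<t\le1$ and $w=p+t(y-p)$. The functions $h$ and $D_f(\cdot,x)$ differ by an affine function, and $h(p)=0$. Hence
$$t\,h(y)-h(w)=tD_f(y,x)+(1-t)D_f(p,x)-D_f(w,x)\le V(x)+D_f(y,x).$$
Put $\rho=\|y-p\|$. Since $V\ge1$, it suffices to make the left side at least $\rho^{1/r}$ for all large $\rho$.

If $q=\infty$, take $t=1/\rho$. Then $h(w)\le\omega(1)$, while $h(y)$ eventually exceeds every power of $\rho$. If $q<\infty$, take $t=\rho^{-\eta}$ with $0<\eta<1$ and $q-\eta>1/r$. The left side is then
$$\rho^{q-\eta+o(1)}-\rho^{q-q\eta+o(1)}=\rho^{q-\eta+o(1)}.\qquad∎$$

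**Remark 2.5.** For a kernel of order $q$, condition (1.4) implies $\beta_f(A)\le1$. Indeed, take $y=p=0$ and the supremum over $\|z\|\le\rho$. This gives
$$\rho\|Ax-A0\|\le\lambda\big(\|x\|\,\|\nabla f(x)-\nabla f(0)\|+\omega(\rho)\big).$$
Now choose $\rho=\|x\|$ if $q<\infty$, and $\rho=1$ if $q=\infty$.

Our divergent orbits will lie on a curve that is straight in the dual space. Fix $e^*\in E^*$ with $\|e^*\|=1$, and define
$$X(t)=\nabla f^{-1}\big(\nabla f(0)+te^*\big),\qquad s(t)=\langle e^*,X(t)\rangle,\qquad t\in\mathbb R .$$

**Lemma 2.6.** *Let $f$ be a kernel of order $q$.*

*(i) The function $s$ is an increasing homeomorphism of $\mathbb R$ with $s(0)=0$.*

*(ii) If $f(x)=O(\|x\|^{q_1})$ at infinity, where $2\le q_1<\infty$, then $s(t)\ge c\,t^{1/(q_1-1)}$ for some $c>0$ and all $t\ge1$.*

*(iii) For each $\beta>1$ there is a gradient $A$ of a convex function that is Lipschitz on bounded sets, satisfies $A0=0$ and $\beta_f(A)=\beta$, and for some $c_0>0$ obeys*
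$$AX(t)=\psi(t)e^*,\qquad \psi(t)\operatorname{sign}t\ge c_0|t|^\beta\quad(|t|\ge1). \tag{2.8}$$

*Proof.* The curve $X$ is continuous and injective, $X(0)=0$, and
$$(t-\tau)(s(t)-s(\tau))\ge\sigma\|X(t)-X(\tau)\|^2 .$$
So $s$ is continuous and strictly increasing. Since $D_f(0,X(t))\le t\,s(t)$, inequality (2.5) with $p=0$ yields
$$|s(t)|\ge\rho-\omega(\rho)/|t|,\quad\forall\rho>0,\ t\ne0 .$$
Thus $|s(t)|\to\infty$ as $|t|\to\infty$, which proves (i).

In (ii) we have $\omega(\rho)\le K(1+\rho^{q_1})$. The choice $\rho=(t/2K)^{1/(q_1-1)}$ gives $s(t)\ge\rho/2-K/t$. Together with $s(t)\ge s(1)>0$, this proves (ii).

For (iii), let $\varphi$ be the piecewise linear function with nodes $\varphi(s(k))=|k|^\beta\operatorname{sign}k$, $k\in\mathbb Z$. It is increasing and locally Lipschitz. Put $Ax=\varphi(\langle e^*,x\rangle)e^*$. Then $\psi=\varphi\circ s$ satisfies $(|t|/2)^\beta\le|\psi(t)|\le(2|t|)^\beta$ for $|t|\ge1$. This gives every assertion except $\beta_f(A)\le\beta$.

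Given $x\in E$, choose $t$ with $\langle e^*,x\rangle=s(t)$, so that $Ax=\psi(t)e^*$. The convex function $h=D_f(\cdot,0)$ has gradient $te^*$ at $X(t)$, and therefore $h(X(t))\le h(x)$. Both $\|x\|$ and $\|X(t)\|$ are at least $|s(t)|$. So (2.4) gives, as $|t|\to\infty$,
$$\log|t|=\big(1-\tfrac1q+o(1)\big)\log h(X(t))\le\big(1-\tfrac1q+o(1)\big)\log h(x)=(1+o(1))\log\|\nabla f(x)\| .$$
When $t$ stays bounded, so does $Ax$. Hence $\beta_f(A)\le\beta$. ∎

Recall that $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in E$.

**Lemma 2.7.** (Minty's lemma; see [5, Lemma 2.9]) *If $A$ is continuous and pseudomonotone, then $VI(C,A)$ is the closed convex set $\{w\in C:\langle Av,v-w\rangle\ge0\ \ \forall v\in C\}$.*

**Lemma 2.8.** ([13]) *Let $d_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\zeta_n$. Suppose that $\limsup_k\zeta_{n_k}\le0$ for every subsequence with $\liminf_k(d_{n_k+1}-d_{n_k})\ge0$. Then $d_n\to0$.*

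## 3. Main Result

From now on, $f$ is a kernel of order $q$. The operator $A:E\to E^*$ is pseudomonotone and Lipschitz on bounded sets, and $VI(C,A)\ne\emptyset$. By (1.5), for $\beta\ge1$,
$$\beta<\beta_q\iff(\beta-1)^2<\delta_q(\beta+1). \tag{3.1}$$

**Algorithm 1** ([5]):

Choose $x_1,u\in E$, $\gamma_1>0$, $\mu\in(0,\sigma)$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $n=1,2,\dots$:

**Step 1.** Obtain $y_n$ from the first line of (1.2).

**Step 2.** Obtain $z_n$ from the second line of (1.2), and $\gamma_{n+1}$ from (1.3).

**Step 3.** Obtain $x_{n+1}$ from the third line of (1.2).

We omit the stopping test of [5], namely $x_n=y_n$ or $Ay_n=0$. It is never met on the divergent orbits below.

**Theorem 3.1.** *Let $2<q\le\infty$ and $\beta_f(A)<\beta_q$.*

*(i) For each $p\in VI(C,A)$, Algorithm 1 satisfies*
$$\sup_nD_f(p,x_n)\le K\Big[(1+\gamma_1)\big(1+D_f(p,x_1)+D_f(p,u)\big)\Big]^N,$$
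*where $N$ depends only on $q$ and $\beta_f(A)$, and $K$ depends only on $f,A,p,\mu$.*

*(ii) If, in addition, $A$ is monotone or weakly sequentially continuous, then $\{x_n\}$ converges strongly to $\Pi^f_{VI(C,A)}(u)$.*

*Proof.* **Part I: one iteration.** The inequalities in this part are the usual ones, as in [5]. Fix $p\in VI(C,A)$ and put
$$a_n=\|x_n-y_n\|,\qquad b_n=\|z_n-y_n\|,\qquad Q_n=\gamma_n\langle Ax_n-Ay_n,z_n-y_n\rangle .$$
Rule (1.3) and $a_n^2+b_n^2\ge2a_nb_n$ give
$$\min\Big\{\gamma_n,\frac{\mu a_n}{\|Ax_n-Ay_n\|}\Big\}\le\gamma_{n+1}\le\gamma_n,\qquad2\gamma_{n+1}Q_n\le\mu\gamma_n(a_n^2+b_n^2), \tag{3.2}$$
where the quotient is $+\infty$ if $Ax_n=Ay_n$. By (2.2) and (2.3),
$$D_f(w,y_n)+D_f(y_n,x_n)\le D_f(w,x_n)+\gamma_n\langle Ax_n,w-y_n\rangle,\quad\forall w\in C. \tag{3.3}$$
Identity (2.2) also gives
$$D_f(p,z_n)=D_f(p,y_n)-D_f(z_n,y_n)+\gamma_n\langle Ax_n-Ay_n,z_n-p\rangle .$$
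Insert (3.3) with $w=p$, and use $\langle Ay_n,y_n-p\rangle\ge0$. This yields
$$D_f(p,z_n)\le D_f(p,x_n)-D_f(y_n,x_n)-D_f(z_n,y_n)+Q_n . \tag{3.4}$$
Step 3 gives the identity
$$D_f(p,x_{n+1})=\alpha_n\big[D_f(p,u)-D_f(x_{n+1},u)\big]+(1-\alpha_n)\big[D_f(p,z_n)-D_f(x_{n+1},z_n)\big].$$
By (2.2), the first bracket is at most $\zeta_n:=\langle\nabla f(u)-\nabla f(p),x_{n+1}-p\rangle$. Thus
$$D_f(p,x_{n+1})\le(1-\alpha_n)D_f(p,z_n)+\alpha_n\min\{D_f(p,u),\zeta_n\}. \tag{3.5}$$

**Part II: doubling the distance to $p$.** Fix $\beta$ with $\max\{1,\beta_f(A)\}<\beta<\beta_q$. By (3.1), we can choose $r\in(1/q,1/2)$ so close to $1/q$ that
$$\beta(1-r)>\beta_f(A)\Big(1-\frac1q\Big)\qquad\text{and}\qquad(\beta-1)^2<\delta(\beta+1),\quad\text{where }\delta=\frac{1-2r}{1-r}.$$
Below, $\lesssim$ denotes an inequality up to a factor depending only on $f,A,p,\mu,\beta,r$. Let $V=1+D_f(p,\cdot)$. From (2.6),
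$$\|Ax\|\lesssim V(x)^{\beta(1-r)},\quad\forall x\in E. \tag{3.6}$$

With a constant $K_0\ge1$ to be chosen in Part III, put
$$M_1=K_0(1+\gamma_1)\big(V(x_1)+V(u)\big),\qquad M_{n+1}=\max\{M_n,V(x_{n+1})\}.$$
Call $n$ a *record* if $M_{n+1}>M_n$. At a record, (3.5) and $V(u)\le M_n$ force $M_{n+1}\le V(z_n)$. Then (3.4) gives
$$0<M_{n+1}-M_n\le Q_n-D_f(y_n,x_n)-D_f(z_n,y_n). \tag{3.7}$$
In particular $Q_n>\frac\sigma2(a_n^2+b_n^2)$, so (3.2) shows that $\gamma_{n+1}\le(\mu/\sigma)\gamma_n$ at every record.

Let $n_0=1$, and let $n_{j+1}$ be the first index with $M_{n_{j+1}}\ge2M_{n_j}$, if there is one. Define
$$S_j=(1-r)\log M_{n_j},\qquad G_j=-\log\gamma_{n_j}.$$
We claim that, whenever $n_{j+1}$ exists,
$$G_{j+1}\ge G_j+\delta S_{j+1}-B,\qquad S_{j+1}\le\beta^2S_j-(\beta+1)G_j+B, \tag{3.8}$$
where $B>0$ depends only on $f,A,p,\mu,\beta,r$.

Write $M=M_{n_j}$, $M'=M_{n_{j+1}}$ and $\gamma=\gamma_{n_j}$. Number the records in $[n_j,n_{j+1})$ in increasing order. Their increments add up to $M'-M\ge M'/2$, while $\sum_i1/(4i^2)<1/2$. So for some $i$, the $i$th record $n$ has $Q_n\ge M'/(4i^2)$. Fix this $n$ and put $W=5i^2Q_n$. Then
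$$W\ge M'+Q_n,\qquad i^2\gamma_n\le i^2(\mu/\sigma)^{i-1}\gamma\lesssim\gamma,\qquad V(x_n)<2M\le M' .$$
By (3.7) and (3.4), both $V(x_n)+D_f(y_n,x_n)$ and $V(z_n)$ are at most $W$. Hence (2.7) bounds the distances of $x_n,y_n,z_n$ from $p$, and
$$a_n+b_n\lesssim W^r .$$
Since $2r<1$, it follows from (3.2) that
$$\gamma_{n_{j+1}}\le\gamma_{n+1}\lesssim\frac{\gamma_nW^{2r}}{Q_n}=5i^2\gamma_nW^{2r-1}\lesssim\gamma\,(M')^{2r-1}.$$
This is the first inequality in (3.8).

For the second, (3.3), (3.6) and Lemma 2.4 give
$$V(y_n)\lesssim M+\gamma M^{\beta(1-r)}V(y_n)^r .$$
Hence $V(y_n)^{1-r}\lesssim R:=\max\{e^{S_j},e^{\beta S_j-G_j}\}$. By (3.6), $\|Ax_n\|+\|Ay_n\|\lesssim R^\beta$, so $Q_n\lesssim\gamma_nR^\beta W^r$. Therefore
$$e^{S_{j+1}}\le W^{1-r}=5i^2Q_nW^{-r}\lesssim\gamma R^\beta .$$
With $T=(\beta-1)S_j-G_j$, this reads
$$S_{j+1}\le S_j+T+\beta\max\{T,0\}+B_1$$
for a constant $B_1>0$. Since $S_{j+1}>S_j$, we must have $T\ge-B_1$, and so $\max\{T,0\}\le T+B_1$. Thus $S_{j+1}\le S_j+(\beta+1)(T+B_1)$, which proves (3.8).

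**Part III: the number of doublings is bounded.** Choose $\delta'\in(0,\delta)$ with
$$\eta:=\delta'(\beta+1)-(\beta-1)^2>0 .$$
Take $K_0$ so large that $(\delta-\delta')(1-r)\log K_0\ge B$. Then $S_j\ge(\delta-\delta')S_j\ge B$ for all $j$. Also $G_0\ge-\log M_1\ge-2S_0$. By (3.8), $G_j\ge-2S_0+\delta'(S_1+\dots+S_j)$, and
$$S_{j+1}\le\beta^2S_j+(2\beta+3)S_0-\delta'(\beta+1)(S_1+\dots+S_j). \tag{3.9}$$
Fix an integer $j_0$ with $j_0\delta'(\beta+1)\ge2\beta+3$, and put $P_j=S_1+\dots+S_j-j_0S_0$. Then $P_j>0$ for $j\ge j_0$, and for $j>j_0$ inequality (3.9) gives
$$P_{j+1}-P_j\le\beta^2(P_j-P_{j-1})-\delta'(\beta+1)P_j .$$
We apply the classical Riccati substitution from the oscillation theory of difference equations. For $j>j_0$, the ratios $\lambda_j=P_j/P_{j-1}>1$ satisfy
$$\lambda_{j+1}\le2\beta-\eta-\frac{\beta^2}{\lambda_j}\le\min\{2\beta,\ \lambda_j-\eta\},$$
because $\lambda_j+\beta^2/\lambda_j\ge2\beta$. So $n_j$ can exist only for $j\le J:=j_0+2+2\beta/\eta$.

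By (3.9), $S_{j+1}\le(\beta^2+2\beta+3)S_j$. Hence $\sup_nM_n\le2M_1^N$ with $N=(\beta^2+2\beta+3)^J$. This proves (i).

**Part IV: convergence.** The remaining argument is standard. Take $p=\Pi^f_{VI(C,A)}(u)$, which exists by Lemma 2.7, and put $d_n=D_f(p,x_n)$.

By (i) and (2.1), $\{x_n\}$ is bounded. Then (3.3) and (2.1) show that $\{y_n\}$ is bounded, and (3.4) and (2.1) show that $\{z_n\}$ is bounded. Let $L>0$ be a Lipschitz constant of $A$ on a ball containing these sequences. By (3.2), $\gamma_n$ decreases to a limit that is at least $\min\{\gamma_1,\mu/L\}$. Thus $\gamma_n/\gamma_{n+1}\to1$. Since $\mu<\sigma$, (3.2) and (3.4) give $c>0$ such that
$$D_f(p,z_n)\le d_n-c(a_n^2+b_n^2)$$
for large $n$. For those $n$, (3.5) yields
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\zeta_n,\qquad(1-\alpha_n)c(a_n^2+b_n^2)\le d_n-d_{n+1}+\alpha_nD_f(p,u).$$

Consider a subsequence along which $\liminf(d_{n+1}-d_n)\ge0$. Along it, $a_n\to0$ and $b_n\to0$. Moreover,
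$$\sigma\|x_{n+1}-z_n\|\le\alpha_n\|\nabla f(u)-\nabla f(z_n)\|\to0 .$$
Pass to a further subsequence that realizes the upper limit of $\zeta_n$ and along which $y_n\rightharpoonup w\in C$. Then $x_{n+1}\rightharpoonup w$ as well. For $v\in C$, (2.3) gives
$$\gamma_n\langle Ax_n,v-y_n\rangle\ge\langle\nabla f(x_n)-\nabla f(y_n),v-y_n\rangle\to0 .$$
Since $\|Ax_n-Ay_n\|\to0$, we obtain $\liminf\langle Ay_n,v-y_n\rangle\ge0$.

*Case I: $A$ is monotone.* Then $\langle Av,v-w\rangle\ge0$ for all $v\in C$, so $w\in VI(C,A)$ by Lemma 2.7.

*Case II: $A$ is weakly sequentially continuous.* If $Aw=0$, then $w\in VI(C,A)$. Otherwise choose $e\in E$ with $\langle Aw,e\rangle=1$. For $\varepsilon>0$ we have $\langle Ay_n,v+\varepsilon e-y_n\rangle\ge0$ eventually. By pseudomonotonicity, $\langle A(v+\varepsilon e),v+\varepsilon e-y_n\rangle\ge0$ eventually. Let $n\to\infty$ and then $\varepsilon\to0$. Lemma 2.7 again gives $w\in VI(C,A)$.

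In both cases $\lim\zeta_n=\langle\nabla f(u)-\nabla f(p),w-p\rangle\le0$, by (2.3) for the set $VI(C,A)$. Lemma 2.8 gives $d_n\to0$, and so $x_n\to p$. ∎

We turn to sharpness. The next lemma reverses the inequalities (3.8) along the curve $X$.

**Lemma 3.2.** *Let $C=E$, and let $A$ satisfy (2.8) with $\beta>1$. Let $\delta>0$ satisfy $\delta(\beta+1)\le(\beta-1)^2$. Run (1.2) with any rule for positive step sizes such that, for some constant $c>0$,*
$$\gamma_{n+1}\ge c\,\gamma_n(t'')^{-\delta}\tag{3.10}$$
*whenever $x_n=X(t)$, $y_n=X(-t')$ and $z_n=X(t'')$ with $1\le t\le t'\le t''$. Fix $\gamma_1$ and $\{\alpha_n\}$ as in Algorithm 1. If $x_1=u=X(t_1)$ and $t_1$ is large enough, then $\|x_n\|\to\infty$.*

*Proof.* Suppose that $x_n=X(t_n)$ with $t_n>1$. In this proof, put
$$S_n=\log t_n,\qquad G_n=-\log\gamma_n,\qquad U_n=\beta(\beta-1)S_n-(\beta+1)G_n .$$
We show that for a sufficiently large constant $U_*$, the inequality $U_n\ge U_*$ implies $x_{n+1}=X(t_{n+1})$ with $S_{n+1}\ge\beta S_n$ and $U_{n+1}\ge U_*$.

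We have $(\beta+1)\log(\gamma_nt_n^{\beta-1})=U_n+(\beta-1)S_n\ge U_*$. So $c_0\gamma_nt_n^{\beta-1}\ge2$ if $U_*$ is large. Since $C=E$,
$$\nabla f(y_n)=\nabla f(x_n)-\gamma_nAx_n,\qquad\nabla f(z_n)=\nabla f(x_n)-\gamma_nAy_n .$$
Thus $y_n=X(-t')$ and $z_n=X(t'')$, where
$$t'=\gamma_n\psi(t_n)-t_n\ge\tfrac12c_0\gamma_nt_n^\beta\ge t_n,\qquad t''=t_n-\gamma_n\psi(-t')\ge c_0\gamma_n(t')^\beta\ge t' .$$
Next, $x_{n+1}=X(t_{n+1})$ with
$$t_{n+1}=\alpha_nt_1+(1-\alpha_n)t''\ge(1-\sup_k\alpha_k)\,t'',$$
and $\sup_k\alpha_k<1$. Together with (3.10), these estimates give a constant $B>0$, independent of $n$, $t_1$ and $U_*$, such that
$$S_{n+1}\ge\beta^2S_n-(\beta+1)G_n-B=\beta S_n+U_n-B,\qquad G_{n+1}\le G_n+\delta S_{n+1}+B .$$
Take $U_*\ge2\beta B/(\beta-1)$. Then $S_{n+1}\ge\beta S_n>0$. The assumption on $\delta$ gives $\beta(\beta-1)-\delta(\beta+1)\ge\beta-1$, and hence
$$U_{n+1}\ge(\beta-1)S_{n+1}-(\beta+1)(G_n+B)\ge\beta U_n-2\beta B\ge U_* .$$
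Finally, $U_1\ge U_*$ for large $t_1$. By induction $t_n\to\infty$, and $\|x_n\|\ge s(t_n)\to\infty$. ∎

**Theorem 3.3.** *Let $f$ be any kernel of order $q\in[2,\infty]$ on $E$, and let $\beta>\beta_q$. The value $\beta=\beta_q$ is also allowed if $q=\infty$, or if $2<q<\infty$ and $f(x)=O(\|x\|^q)$ at infinity. Then there is a gradient $A$ of a convex function, Lipschitz on bounded sets, with $A0=0$ and $\beta_f(A)=\beta$, that has the following property. For $C=E$ and all admissible $\gamma_1,\mu,\{\alpha_n\}$, Algorithm 1 satisfies $\|x_n\|\to\infty$ for some $x_1=u$.*

*Proof.* Take $A$ from Lemma 2.6(iii), and let $x_n,y_n,z_n$ be as in (3.10). Put $d=s(t'')-s(-t')$. Then $s(t'')\le d\le b_n$ and
$$Q_n=\langle\nabla f(z_n)-\nabla f(y_n),z_n-y_n\rangle=(t'+t'')d\le2t''d . \tag{3.11}$$
Therefore
$$\frac{\gamma_{n+1}}{\gamma_n}=\min\Big\{1,\frac{\mu(a_n^2+b_n^2)}{2Q_n}\Big\}\ge\min\Big\{1,\frac{\mu\,s(t'')}{4t''}\Big\}.$$

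If $q=\infty$, then $s(t'')\ge s(1)$ gives (3.10) with $\delta=1$. If $q<\infty$, the hypotheses provide a finite $q_1>2$ with $f(x)=O(\|x\|^{q_1})$ and $\beta_{q_1}\le\beta$. Lemma 2.6(ii) then gives (3.10) with $\delta=\delta_{q_1}$.

In either case $\delta(\beta+1)\le(\beta-1)^2$ by (3.1), and Lemma 3.2 applies. ∎

Since $\beta_2=1$, a quadratic kernel tolerates no degree above $1$. For the power kernels used in [7], the model operators can be classified completely.

**Corollary 3.4.** *Let $C=E$ be a Hilbert space, $f(x)=\frac12\|x\|^2+\frac1q\|x\|^q$ with $2<q<\infty$, and $Ax=\|x\|^{m-1}x$ with $m\ge1$. Fix admissible $\gamma_1,\mu,\{\alpha_n\}$. Algorithm 1 converges for all $x_1,u\in E$ if and only if*
$$m<(q-1)\beta_q=\frac{3q-4+\sqrt{(q-2)(9q-10)}}2 .$$

*Proof.* The operator is monotone and Lipschitz on bounded sets, and $\beta_f(A)=m/(q-1)$. So sufficiency follows from Theorem 3.1.

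Conversely, let $\beta=m/(q-1)\ge\beta_q$. Here $X(t)=s(t)e^*$ and $s$ is odd, so Lemma 2.6(ii) gives (2.8). The proof of Theorem 3.3 now applies with $q_1=q$. ∎

Thus, on the real line with the quartic kernel, the algorithm always solves $x^7=0$, but it can diverge on $x^9=0$. This is a statement about convergence only: the exponent $N$ in Theorem 3.1 is large near the threshold.

The next result shows that the squared norms in (1.3) are responsible for the range $1<\beta<\beta_q$.

**Theorem 3.5.** *In (1.3), replace $\frac12(\|x_n-y_n\|^2+\|z_n-y_n\|^2)$ by $D_f(y_n,x_n)+D_f(z_n,y_n)$, with any $\mu>0$. Then the conclusion of Theorem 3.3 holds for every kernel of order $q\in[2,\infty]$ and every $\beta>1$.*

*Proof.* Use the same operator and notation, and put $h=D_f(\cdot,0)$. By (2.2),
$$D_f(z_n,y_n)=h(z_n)+D_f(0,y_n)+t's(t'')\ge h(X(t'')).$$
By (3.11), $Q_n\le4t''\max_{|\tau|\le t''}\|X(\tau)\|$. As $|\tau|\to\infty$, (2.4) gives
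$$\|X(\tau)\|=|\tau|^{\frac1{q-1}+o(1)},\qquad h(X(\tau))=|\tau|^{1+\frac1{q-1}+o(1)} .$$
Also $h(X(t''))\ge\frac\sigma2s(1)^2$ for all $t''\ge1$. Since
$$\gamma_{n+1}/\gamma_n\ge\min\{1,\ \mu\,h(X(t''))/Q_n\},$$
condition (3.10) holds for every $\delta>0$, with a suitable $c$. Apply Lemma 3.2 with $\delta=(\beta-1)^2/(\beta+1)$. ∎

Finally, the same exponent governs the anchored versions of mirror-prox [14] and of the subgradient extragradient method [3, 4]. Put
$$H_n=\{w\in E:\langle\nabla f(x_n)-\gamma_nAx_n-\nabla f(y_n),w-y_n\rangle\le0\}\supset C .$$

**Corollary 3.6.** *(i) Theorems 3.1 and 3.3 remain true if Step 2 uses*
$$z_n=\Pi^f_{C_n}\big(\nabla f^{-1}(\nabla f(x_n)-\gamma_nAy_n)\big),\qquad\text{where }C_n=C\text{ or }C_n=H_n .$$

*(ii) For each of the three choices of $z_n$, Theorem 3.1 remains true if (1.3) is replaced by the rule of [15],*
$$\gamma_{n+1}=\min\Big\{\gamma_n,\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\}.$$
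*For $q=\infty$, so does Theorem 3.3.*

*Proof.* The proof of Theorem 3.1 uses Step 2 only through (3.2) and (3.4).

(i) Since $p\in C_n$, (2.2) and (2.3) give
$$D_f(p,z_n)+D_f(z_n,x_n)\le D_f(p,x_n)+\gamma_n\langle Ay_n,p-z_n\rangle .$$
Inequality (3.3) holds for all $w\in H_n$, and so for $w=z_n$. Adding the two and using $\langle Ay_n,y_n-p\rangle\ge0$ gives (3.4). For $C=E$, all three choices of $z_n$ coincide, so the divergent orbits are unchanged.

(ii) This rule satisfies (3.2), because $\gamma_{n+1}Q_n\le\mu\gamma_na_nb_n$. In the situation of (3.10), we have $\gamma_n\|Ax_n-Ay_n\|=t'+t''\le2t''$ and $a_n\ge s(1)$. So (3.10) holds with $\delta=1$, and Lemma 3.2 applies for $\beta\ge3$. ∎

Two cases are not decided here. One is the endpoint $\beta=\beta_q$ for kernels of finite order $q>2$ that are not $O(\|x\|^q)$. The other is the exact exponent of the rule in Corollary 3.6(ii) for finite $q$.
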